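# Calibration of exponential Lévy models beyond the spectral cut-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belomestny and Reiß found logarithmic minimax rates for calibrating a finite-intensity Lévy model with unknown volatility to option prices of one maturity. We study how far these rates can be improved within their smoothness class and white noise model. On the subclass with only negative jumps, the minimax exponents for volatility, drift and intensity are tripled. The rate for the jump density also improves, and we find its exact constant. Because the Lévy measure is nonnegative, a single estimator attains the faster rates without knowing the sign of the jumps. It also adapts to their tails and to the order of vanishing of their density at zero. We prove matching lower bounds at individual interior triplets with positive volatility and prescribed shape. Among interior triplets with positive volatility, honest confidence sets can shrink polynomially at the Black–Scholes models and nowhere else.

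*Mathematics Subject Classification.* 60G51; 62G20; 62G15; 91G20.

*Key words and phrases.* Spectrally negative process, local minimax rate, exact constant, honest confidence set, Chebyshev polynomial.

## 1 Introduction

A Brownian component in an asset price damps the high frequencies of the option price curve, and these frequencies are needed to tell small jumps from diffusion. Belomestny and Reiß (2005) quantified the loss. Let $\varepsilon$ be the noise level, put $L:=\log(\varepsilon^{-1})$, and let the exponentially weighted jump density $\mu$ have $s$ derivatives. Their minimax rates for the squared volatility $\sigma^2$, the drift $\gamma$, the intensity $\lambda$ and for $\mu$ are, in this order,
$$L^{-(s+3)/2},\qquad L^{-(s+2)/2},\qquad L^{-(s+1)/2},\qquad L^{-s/2}.\tag{1.1}$$
They are attained by discarding all frequencies above a multiple of $L^{1/2}$.

We ask at which models (1.1) can be improved, and by how much. We keep the smoothness class of that paper, with known $s\ge1$, and its white noise model.

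The first answer concerns prices that only jump downwards. This is a familiar assumption for equity indices, see Carr and Wu (2003) for an infinite-activity example. Provided the radius $R$ of the class is large enough to accommodate the maximal volatility $\sigma_{\max}>0$, the minimax rates become
$$L^{-3(s+3)/2},\qquad L^{-3(s+2)/2},\qquad L^{-3(s+1)/2},\qquad R\Big(\frac{9\pi s\,\sigma_{\max}\sqrt T}{16\sqrt2}\,\frac{\log L}{L^{3/2}}\Big)^{s/2},\tag{1.2}$$
where $T$ is the maturity. The last expression is exact, including the constant.

Secondly, the rates in (1.2) require no knowledge of the sign of the jumps. Every triplet of the full class that fits the data attains them. So do confidence sets which are honest, that is, valid over the full class. More generally, we determine the optimal local rates for jump densities of prescribed support, tail exponent and order of vanishing at zero. We also prove a barrier that holds at every interior triplet with positive volatility and some jumps.

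The spectral method has been extended to the fractional order by Belomestny (2010) and to self-decomposable models by Trabs (2014). Söhl (2014) and Söhl and Trabs (2014) built confidence sets from it, keeping the cut-off $L^{1/2}$ when $\sigma>0$. Qin and Todorov (2019) let the maturity shrink, which is a different experiment. To our knowledge, (1.1) has remained the best rate available in the present model, also for one-sided jumps.

The closest precedents come from deconvolution. For compactly supported distributions, Meister (2007) and Wu and Yang (2020) obtain the resolution that appears below as $L/\log L$. The latter authors also exploit positivity through moments. That positivity can produce super-resolution is known from Donoho, Johnstone, Hoch and Stern (1992). Our notion of optimality at a single model follows Donoho and Liu (1991) and Cai, Low and Xia (2013). Moment matching by duality appears in Lepski, Nemirovski and Spokoiny (1999), and mollified orthogonal polynomials serve as perturbations in Gassiat, Le Corff and Lehéricy (2022). In our problem three unknown parameters act as a singular distribution at the origin, which may be the edge of the support, and competing models may put mass across that edge.

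Sections 2 and 3 describe the model and the procedure. The results are stated and discussed in Section 4, and Section 5 concludes. Upper bounds are proved in Section 6, lower bounds in Section 7, and some polynomial inequalities in the Appendix.

## 2 The model

### 2.1 Triplets and option prices

Under the pricing measure the asset is $Se^{rt+X_t}$, where $X$ is a Lévy process with
$$\mathbb E[e^{iuX_T}]=\exp\Big(T\Big(-\frac{\sigma^2u^2}2+i\gamma u+\int(e^{iux}-1)\nu(x)\,dx\Big)\Big),\qquad \lambda:=\int\nu<\infty .$$
Put $\mu(x):=e^x\nu(x)\ge0$ and $\mathcal T:=(\sigma^2,\gamma,\mu)$. The martingale condition reads
$$\sigma^2/2+\gamma-\lambda+\textstyle\int\mu=0.\tag{2.1}$$
The normalised out-of-the-money price is $\mathcal O(x)=\mathcal O_{\mathcal T}(x):=\mathbb E[(e^{X_T}-e^x)^+]-(1-e^x)^+$. Write $\mathcal Ff(v)=\int e^{ivx}f(x)\,dx$. By Proposition 2.1 and formula (3.1) of Belomestny and Reiß (2005), we have $0\le\mathcal O(x)\le\mathbb E[e^{2X_T}]e^{-|x|}$ and
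$$1-v(v-i)\mathcal F\mathcal O(v)=e^{T\psi(v)},\qquad \psi(v):=-\frac{\sigma^2v^2}2+i(\sigma^2+\gamma)v+\frac{\sigma^2}2+\gamma-\lambda+\mathcal F\mu(v).\tag{2.2}$$
We work in their class $\mathcal G=\mathcal G_s(R,\sigma_{\max})$.

**Definition 2.1.** *Fix an integer $s\ge1$ and $R>1$, $\sigma_{\max}>0$. The class $\mathcal G$ consists of the triplets satisfying (2.1) and $\sigma\le\sigma_{\max}$ for which each of*
$$\mathbb E[e^{2X_T}],\quad|\gamma|,\quad\lambda,\quad\max_{0\le j\le s}\|\mu^{(j)}\|_2,\quad\|\mu^{(s)}\|_\infty$$
*is at most $R$. A triplet is called interior if these five numbers are smaller than $R$ and $0<\sigma<\sigma_{\max}$. The subclass with $\mu=0$ on $(0,\infty)$ is denoted by $\mathcal G^-$.*

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that do not depend on $\varepsilon$, and $\varepsilon$ is always sufficiently small. Uniformly on $\mathcal G$ we have $\int\mu\le2R$, $\psi(0)=0$ and
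$$\|\mu\|_\infty+\int e^{|x|}\mu\lesssim1,\qquad|\psi(v)|\lesssim1+v^2,\qquad-4R\le\operatorname{Re}\psi(v)+\frac{\sigma^2v^2}2\le0.\tag{2.3}$$

### 2.2 The observations

With a two-sided Brownian motion $W$, we observe
$$dZ(x)=\mathcal O_{\mathcal T}(x)\,dx+\varepsilon\,dW(x),\qquad x\in\mathbb R.$$
Let $q\in\{\sigma^2,\gamma,\lambda,\mu\}$, and let $\|\cdot\|$ be the absolute value or, for $\mu$, the $L^2(\mathbb R)$-norm. For two triplets, Pinsker's inequality bounds the total variation distance of the observation laws by $\tau:=\|\mathcal O_{\mathcal T_1}-\mathcal O_{\mathcal T_0}\|_2/(2\varepsilon)$. Hence every estimator satisfies
$$\max_{j=0,1}\mathbb E_{\mathcal T_j}\|\hat q-q(\mathcal T_j)\|\ge\tfrac12(1-\tau)\,\|q(\mathcal T_1)-q(\mathcal T_0)\|.\tag{2.4}$$

## 3 The estimation procedure

Put $\|f\|_*:=\sup_v|f(v)|/(1+|v|)$.

(a) Compute $Y(v):=\int_{-L}^Le^{ivx}\,dZ(x)$.

(b) Form the set of triplets that fit the data,
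$$\hat{\mathcal G}:=\{\mathcal T\in\mathcal G:\ \|Y-\mathcal F\mathcal O_{\mathcal T}\|_*<\varepsilon L^3\}.$$

(c) Fix a sequence in $\mathcal G$ whose transforms $\mathcal F\mathcal O_{\mathcal T}$ are $\|\cdot\|_*$-dense among those of $\mathcal G$. Let $\hat{\mathcal T}$ be its first member in $\hat{\mathcal G}$, or its first member if $\hat{\mathcal G}$ is empty.

The sequence in (c) only serves to make the choice measurable. Integration by parts gives
$$\|Y-\mathcal F\mathcal O_{\mathcal T}\|_*\le2R\varepsilon+2L\varepsilon\max_{|x|\le L}|W(x)|$$
at the true triplet. The reflection principle therefore yields
$$\sup_{\mathcal T\in\mathcal G}\mathbb P_{\mathcal T}(\mathcal T\notin\hat{\mathcal G})\le\varepsilon^2.\tag{3.1}$$
Thus $q(\hat{\mathcal G})$ is an honest confidence set. We measure the estimation error and the size of this set together:
$$\mathcal E_q(\mathcal T):=\mathbb E_{\mathcal T}\big[\|q(\hat{\mathcal T})-q(\mathcal T)\|^2+(\operatorname{diam}q(\hat{\mathcal G}))^2\big]^{1/2}.$$

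## 4 Risk bounds

### 4.1 Mathematical results

**Definition 4.1.** *A shape is a triple $(\mathbb X,p,\beta)$, where $\mathbb X$ is $\mathbb R$, $(-\infty,0]$ or $[0,\infty)$, $p\in[1,\infty]$ and $\beta\ge0$. For a half-line we require $\beta\ge s$. Given $K\ge1$, we say that $\mu$ is dominated by the shape if*
$$\mu=0\text{ off }\mathbb X,\qquad\mu(x)\le K|x|^\beta,\qquad\int e^{(|x|/K)^p}\mu(x)\,dx\le K,\tag{4.1}$$
*and that $\mu$ fills the shape if*
$$\mu(x)\ge K^{-1}|x|^\beta e^{-(K|x|)^p},\qquad x\in\mathbb X.\tag{4.2}$$
*For $p=\infty$, the integral condition means $\operatorname{supp}\mu\subset[-K,K]$, and the exponential in (4.2) means $\mathbf 1_{\{|x|\le1/K\}}$.*

The requirement $\beta\ge s$ is no restriction, since a one-sided density in $\mathcal G$ satisfies $\mu(x)\le R|x|^s$ by Taylor's formula.

Put $\theta:=\min(1/2,1/p)$ and $\beta':=\max(\beta,s)$. Let $N:=L$ if $p\le2$ and $N:=L/\log L$ if $p>2$. Define
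$$\begin{aligned}U&:=N^{1-\theta},&V&:=U&&\text{if }\mathbb X=\mathbb R,\\U&:=N^{2-\theta},&V&:=U^{1/2}(\log L)^{-1/(2p)}&&\text{if $\mathbb X$ is a half-line.}\end{aligned}$$
In all cases $L^{1/2}\lesssim V\lesssim L$. With $\ell:=U^{-(\beta'+5)/(s+5)}$, the rates of the shape are
$$v_{\sigma^2}:=\ell^{s+3},\qquad v_\gamma:=\ell^{s+2},\qquad v_\lambda:=\ell^{s+1},\qquad v_\mu:=V^{-s}.$$

**Theorem 4.2.** *For every shape, every $K$ and every $q$, we have $\mathcal E_q(\mathcal T_0)\lesssim v_q$, uniformly over the triplets $\mathcal T_0\in\mathcal G$ whose jump density satisfies (4.1).*

The procedure depends on neither the shape nor $K$. The matching lower bounds hold at a single fixed triplet.

**Definition 4.3.** *A rate $v=v(\varepsilon)$ is a barrier for $q$ at $\mathcal T_0$ if there are $\mathcal T_\varepsilon\in\mathcal G$ with*
$$\|\mathcal O_{\mathcal T_\varepsilon}-\mathcal O_{\mathcal T_0}\|_2\le\varepsilon/4,\qquad\|q(\mathcal T_\varepsilon)-q(\mathcal T_0)\|\gtrsim v.$$

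By (2.4), every estimator then has risk $\gtrsim v$ at $\mathcal T_0$ or at $\mathcal T_\varepsilon$. Moreover, a confidence set with coverage at least $3/4$ on $\mathcal G$ contains both values of $q$ with $\mathbb P_{\mathcal T_0}$-probability at least $1-\frac14-\frac14-\frac18$. Its expected diameter is thus $\gtrsim v$ at $\mathcal T_0$ itself.

**Theorem 4.4.** *Let $\mathcal T_0$ be an interior triplet whose jump density fills a shape. Then $v_q$ is a barrier for $q$ at $\mathcal T_0$, for each of the four quantities.*

On the class with negative jumps we can also determine a constant.

**Theorem 4.5.** *Assume $R>\max(e^{T\sigma_{\max}^2},\sigma_{\max}^2/2)$, and put $\mathcal R_q:=\inf_{\hat q}\sup_{\mathcal T\in\mathcal G^-}\mathbb E_{\mathcal T}[\|\hat q-q\|^2]^{1/2}$. Then*
$$\mathcal R_{\sigma^2}\asymp L^{-3(s+3)/2},\qquad\mathcal R_\gamma\asymp L^{-3(s+2)/2},\qquad\mathcal R_\lambda\asymp L^{-3(s+1)/2},$$
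$$\mathcal R_\mu=(1+o(1))\,R\Big(\frac{9\pi s\,\sigma_{\max}\sqrt T}{16\sqrt2}\,\frac{\log L}{L^{3/2}}\Big)^{s/2}.$$

The last theorem limits the improvement at every interior triplet, with no condition on the shape.

**Theorem 4.6.** *Let $\mathcal T_0=(\sigma_0^2,\gamma_0,\mu_0)$ be interior.*

(a) *Suppose $\mu_0\not\equiv0$. For some $C>0$, the rate $e^{-CL/\log L}$ is a barrier for $\sigma^2,\gamma,\lambda$. The rate $(L/\log L)^{-s}$ is a barrier for $\mu$. If the support of $\mu_0$ is compact and does not contain zero, then $\mathcal E_q(\mathcal T_0)\lesssim e^{-cL/\log L}$ for the three parameters and some $c>0$, and $\mathcal E_\mu(\mathcal T_0)\lesssim(L/\log L)^{-s}$.*

(b) *Suppose $\mu_0\equiv0$. Then*
$$\varepsilon^{\frac{s+3}{s+5}},\qquad\varepsilon^{\frac{s+2}{s+5}},\qquad\varepsilon^{\frac{s+1}{s+5}},\qquad\varepsilon^{\frac{s+1/2}{s+5}}$$
*are barriers for $\sigma^2,\gamma,\lambda,\mu$, respectively, and $\mathcal E_q(\mathcal T_0)$ exceeds them by a factor of at most $O(L^3)$.*

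### 4.2 Discussion

For interior triplets that both fill a shape and are dominated by it, Theorems 4.2 and 4.4 give the exact order of the shortest honest confidence sets. Here are some cases.

| Jumps | $(p,\beta)$ | $1/\ell$ | $V$ |
|---|---|---|---|
| Gaussian (Merton model) | $(2,0)$ | $L^{1/2}$ | $L^{1/2}$ |
| Bounded, $\mu(0)>0$ | $(\infty,0)$ | $L/\log L$ | $L/\log L$ |
| Negative, Gamma law of shape $s+1$ | $(1,s)$ | $L^{3/2}$ | $L^{3/4}(\log L)^{-1/2}$ |
| Negative, Gamma law of shape $\beta+1>s+1$ | $(1,\beta)$ | $L^{\frac{3(\beta+5)}{2(s+5)}}$ | $L^{3/4}(\log L)^{-1/2}$ |
| Negative, bounded, vanishing to order $s$ | $(\infty,s)$ | $(L/\log L)^2$ | $L/\log L$ |

In particular, the rates (1.1) cannot be improved at any interior Merton model.

The exponents have a simple explanation. The data determine the integrals of polynomials of degree $n\asymp L$ against a Gaussian weight, and the weight confines these polynomials to an interval of length $a\asymp L^{1/2}$. Polynomials resolve the scale $a/n$ in the middle of an interval, but the scale $a/n^2$ at an endpoint. Volatility, drift and intensity all act at the origin. For one-sided jumps the origin is an endpoint, and $L^{-1/2}$ becomes $L^{-3/2}$. A competing model cannot hide jumps of the other sign, because the test polynomials are large and positive there and a Lévy measure allows no cancellation.

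The adaptation proved here is to the shape, for known $s$. It does not address the question of Söhl (2014) about confidence intervals that adapt to unknown smoothness. The estimator attaining the constant in Theorem 4.5 does use the sign of the jumps. The constants $c$ and $C$ in Theorem 4.6(a) are not matched.

## 5 Conclusion

The cut-off $L^{1/2}$ gives the right local rates when jumps of both signs occur near zero and the tails are at least Gaussian. Otherwise option prices can carry considerably more information, and positivity of the jump density makes it accessible. Our procedure is designed to identify these limits. We make no claim about its computational cost or its performance at realistic noise levels.

## 6 Proof of the upper bounds

Let $\mathcal T_0$ be the true triplet. All four quantities are bounded on $\mathcal G$. By (3.1), it therefore suffices to bound $\|q(\mathcal T)-q(\mathcal T_0)\|$ for every $\mathcal T\in\mathcal G$ with
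$$\|\mathcal F\mathcal O_{\mathcal T}-\mathcal F\mathcal O_{\mathcal T_0}\|_*\le\eta:=2\varepsilon L^3.\tag{6.1}$$
No shape condition is placed on $\mathcal T$. A term is called *negligible* if it is $O(L^{-k})$ for every $k$, uniformly. In arguments about a general shape we take $\mathbb X=\mathbb R$ or $[0,\infty)$. For $(-\infty,0]$, reflect all test polynomials and perturbations.

Let $\mathsf C_n$ be the Chebyshev polynomial of degree $n$. We use three classical facts, see Rivlin (1990) and Trefethen (2013). A polynomial $P$ of degree at most $n$ with $|P|\le1$ on $[-1,1]$ satisfies Bernstein's bound
$$|P(\zeta)|\le(|\zeta|+|\zeta^2-1|^{1/2})^n,\qquad\zeta\in\mathbb C,\tag{6.2}$$
and Markov's inequality $|P'|\le n^2$ on $[-1,1]$. Interpolation at the zeros of $\mathsf C_n$ increases the maximum norm on $[-1,1]$ by a factor of at most $2n$.

### 6.1 From prices to polynomials

Put $g:=\mu-\mu_0$ and define $d_0,d_1,d_2$ by
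$$\sigma^2-\sigma_0^2=2d_2,\qquad\gamma-\gamma_0=d_1-2d_2,\qquad\lambda-\lambda_0=d_1-d_2-d_0.\tag{6.3}$$
For $C^2$-functions with $|f(x)|\lesssim e^{|x|}$, set
$$D(f):=d_0f(0)+d_1f'(0)+d_2f''(0)+\int fg.$$
Then (2.1) and (2.2) give
$$D(e^{ivx})=\psi(v)-\psi_0(v),\qquad D(1)=D(e^{-x})=0.\tag{6.4}$$
Let $b:=1+T\sigma_{\max}^2/2$ and $w(x):=e^{-x^2/(8b)}$.

**Lemma 6.1.** *Under (6.1), for real $v$ and integers $n\ge1$, $0\le j\le n$,*
$$|D(e^{ivx})|\lesssim\eta(1+|v|)^5e^{T\sigma_{\max}^2v^2/2},\qquad|D(x^jw)|\lesssim\eta\,e^{2bn}n^{j/2}.$$

*Proof.* By (2.2) and (2.3),
$$|e^{T(\psi-\psi_0)(v)}-1|\le E(v):=\eta(1+|v|)^3e^{T\sigma_{\max}^2v^2/2+4RT}.$$
The set $\{E\le1/2\}$ is an interval around zero. On it, the continuous function $T(\psi-\psi_0)$, which vanishes at zero, is the principal logarithm of its exponential. It is thus bounded by $2E$. Elsewhere $|\psi-\psi_0|\lesssim1+v^2\le2(1+v^2)E(v)$. This proves the first bound, and in particular $|D(e^{ivx})|\lesssim\eta e^{bv^2}$.

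For $z\in\mathbb C$ we have $e^{izx}w(x)=\sqrt{2b/\pi}\int e^{ivx}e^{-2b(v-z)^2}dv$. Completing the square gives $|D(e^{izx}w)|\lesssim\eta e^{2b|z|^2}$. Apply Cauchy's estimate on $|z|=\sqrt n$ and use $j!\le n^j$. ∎

In the rest of Sections 6.1 and 6.2, $\mu_0$ satisfies (4.1).

**Lemma 6.2.** *There are $c_0>0$ and $A\ge1$ with the following property. Put $n:=2\lfloor c_0N\rfloor$, $a:=An^\theta$ and $I:=\mathbb X\cap[-a,a]$. Every polynomial $P$ of degree at most $n$ with $|P|\le1$ on $I$ satisfies*
$$|D(Pw)|\le\varepsilon^{1/2},\qquad\int_{\mathbb R\setminus I}|P|w\mu_0\lesssim e^{-n}.$$

*Proof.* Applying (6.2) on $[0,a]$ gives $|P(z)|\le7^n$ for $|z|\le a$. The $j$th coefficient of $P$ is therefore at most $7^na^{-j}$ in modulus. Lemma 6.1 yields
$$|D(Pw)|\lesssim\eta\,(n+1)(7e^{2b})^nn^{(1/2-\theta)n}.$$
By the definition of $N$, this is $o(\varepsilon^{1/2})$ for small $c_0$.

For $p=\infty$, take $A=K$, so that the integral vanishes. Otherwise $\int e^{(|x|/K')^{1/\theta}}w\mu_0\lesssim1$, with $K'=\sqrt{8b}$ if $p\le2$ and $K'=K$ if $p>2$. On $\mathbb X\setminus I$, (6.2) gives
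$$|P(x)|\le(4|x|/a)^n\le(4K'/A)^ne^{(|x|/K')^{1/\theta}}.$$
Choose $A=4eK'$. ∎

### 6.2 Extrapolation of the exponent

**Proposition 6.3.** *There is $t\asymp V$ such that $|\psi(u)-\psi_0(u)|\lesssim L^{-s-1}$ for $|u|\le t$. Moreover,*
$$|d_j|\lesssim V^{-(s+1+j)}\quad(j=0,1,2),\qquad\|g\|_2+\|g\|_\infty\lesssim V^{-s}.$$

*Proof. Step 1: positivity.* Let $H$ be $\mathsf C_n$ transplanted affinely to $I$. As $n$ is even, $H\ge1$ off $I$ and $|H|\le H+2$ on $\mathbb R$. Markov's inequality bounds $H'(0)$ and $H''(0)$ by $O(n^4)$. Lemma 6.2 then gives $|\int Hwg|\lesssim n^4$ and $\int|H|w\mu_0\lesssim1$. Since $\mu\ge0$,
$$\int|H|w|g|\le\int(H+2)w\mu+\int|H|w\mu_0\lesssim n^4.\tag{6.5}$$

*Step 2: the size of $H$ off the real line.* Put $\varrho:=1+K((s+1)\log L)^{1/p}$. Then $\varrho\lesssim a$ and $\int_{|x|>\varrho-1}\mu_0\le KL^{-s-1}$.

Let $z=x\pm i$ and write $H(z)=\cos n\vartheta$, where $\cos\vartheta$ is the affine image of $z$. We have $|H(z)|\ge\sinh(n|\operatorname{Im}\vartheta|)$. If $e_1,e_2$ are the endpoints of $I$, then
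$$\sinh|\operatorname{Im}\vartheta|\ge\frac{|\operatorname{Im}\cos\vartheta|}{|\sin\vartheta|}=|(z-e_1)(z-e_2)|^{-1/2}.$$
For $|x|\le\varrho+4$, the right side is $\gtrsim1/a$ on the line and $\gtrsim(a\varrho)^{-1/2}$ on the half-line. In both cases it is $\gtrsim V/n$. So for $t:=cV$ with a small constant $c$,
$$|H(x\pm i)|\ge e^{4t},\qquad|x|\le\varrho+4.$$
Also $|H(x\pm i)|\ge1$ for all real $x$. For $x\in I$ this follows from the same estimate and $n/a\to\infty$. For $x\notin I$ it follows from $|H(x+i\xi)|\ge|H(x)|$, which holds because all zeros of $H$ are real.

*Step 3: interpolation.* For $|u|\le t$ and $|y|\le\varrho$, let
$$f(z):=e^{iuz-t(z-y)^2}/w(z).$$
Since $\varrho^2=o(t)$, we have $|f(x+i\xi)|\le e^{3t-t(x-y)^2/2}$ for $|\xi|\le1$. Treating $|x-y|\le4$ and $|x-y|>4$ separately, Step 2 gives
$$|(f/H)(x\pm i)|\le e^{-t}e^{-t(x-y)^2/4}.$$
Let $P$ interpolate $f$ at the zeros of $H$, and let $\Gamma$ be the oriented boundary of the strip $|\operatorname{Im}z|<1$. Hermite's remainder formula, applied on rectangles exhausting the strip, gives for real $x$
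$$f(x)-P(x)=H(x)E(x),\qquad E(x):=\frac1{2\pi i}\int_\Gamma\frac{f(z)\,dz}{H(z)(z-x)}.$$
Thus $E,E',E''$ are $O(e^{-t})$ on $\mathbb R$, and (6.5) yields $|D(HEw)|\lesssim n^4e^{-t}$.

On $\mathbb R$ we have $|f|\le e^{\varrho^2}$, so $|D(Pw)|\le2ne^{\varrho^2}\varepsilon^{1/2}$. As $\varrho\lesssim\log L$, both bounds are negligible. Hence $D(e^{iux-t(x-y)^2})$ is negligible.

*Step 4: removing the localisation.* Integrating over $y$ shows that $D(e^{iux}\chi)$ is negligible, where
$$\chi(x):=\sqrt{t/\pi}\int_{-\varrho}^\varrho e^{-t(x-y)^2}dy\in[0,1].$$
The functions $1-\chi$, $\chi'$ and $\chi''$ are negligible on $|x|\le\varrho-1$. Taking $u=0$ and using $D(1)=0$, we find that $\int(1-\chi)\mu$ differs negligibly from $\int(1-\chi)\mu_0\lesssim L^{-s-1}$. By positivity, $\int(1-\chi)|g|\lesssim L^{-s-1}$. The first assertion follows.

*Step 5: the spectral argument with cut-off $t$.* Choose $f_j(x)=\int e^{iux}k_j(u)\,du$ with $k_j\in C_c^\infty((1/2,1))$ and $f_j^{(l)}(0)=\delta_{jl}$ for $j,l\le2$. Then
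$$t^jd_j+\int f_j(tx)g(x)\,dx=D(f_j(t\,\cdot))=O(L^{-s-1}).$$
All moments of $f_j$ vanish, so Taylor's formula bounds the integral by $O(t^{-s-1})$. This proves the bounds on $d_j$, and therefore $|\mathcal Fg|\lesssim t^{-s-1}$ on $[-t,t]$.

Plancherel's identity and $\|g^{(s)}\|_2\le2R$ now give $\|g\|_2\lesssim t^{-s}$. Finally, take a Schwartz function $k$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Both $g*tk(t\,\cdot)$ and $g-g*tk(t\,\cdot)$ are uniformly $O(t^{-s})$. ∎

### 6.3 Proof of Theorem 4.2

Proposition 6.3 settles the case $q=\mu$. It also settles the parameters if $\beta<s$, since then $\mathbb X=\mathbb R$ and $\ell=1/V$.

For the remaining case we use an elementary fact. If $\|\bar\mu^{(s)}\|_\infty\le2R$ and $J'\subset J$ are intervals, both of length comparable to $\ell$, then
$$\sup_J|\bar\mu|\lesssim\ell^{-1}\int_{J'}|\bar\mu|+\ell^s.\tag{6.6}$$
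This follows from Taylor's formula and the equivalence of norms on polynomials of degree below $s$. In the next lemma $\ell\in(0,1]$ is arbitrary.

**Lemma 6.4.** *Let $f\ge0$ be a polynomial times $w$, with $f(0)=1$ and $|f^{(j)}|\lesssim\ell^{-j}$ on $[-\ell,\ell]$ for $j\le2$. Suppose that*
$$\int x^4f\mu_0+\max_{0\le j\le4}|D(x^jf)|\lesssim\ell^{s+5}.$$
*Then $|d_j|\lesssim\ell^{s+1+j}$ for $j=0,1,2$.*

*Proof.* Put $\bar\mu:=\mu+\mu_0\ge|g|$. The factor $x^4$ removes the terms of $D$ at the origin, so
$$\int x^4f\bar\mu=D(x^4f)+2\int x^4f\mu_0\lesssim\ell^{s+5}.$$
For a small constant $c$ we have $f\ge1/2$ on $[c\ell/2,c\ell]$. Hence (6.6) gives $\bar\mu\lesssim\ell^s$ on $[-\ell,\ell]$. Splitting the integral at $|x|=\ell$ shows $\int|x|^jf|g|\lesssim\ell^{s+1+j}$ for $j\le2$. Now use
$$D(x^jf)=j!\,d_j+\sum_{j<l\le2}d_l\,O(\ell^{j-l})+\int x^jfg$$
for $j=2,1,0$ in turn. ∎

Let $\beta\ge s$, so that $\ell^{s+5}=U^{-\beta-5}$ and $\ell\le1/U$. Fix an integer $k>\beta+5$, and let $m$ be the largest odd integer with $2km\le n-4$. The even polynomial $Q(y):=\mathsf C_m(y)/(y\,\mathsf C_m'(0))$ satisfies $Q(0)=1$ and
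$$|Q(y)|\le\min\big(1,(m|y|)^{-1}\big),\qquad y\in[-1,1].$$
By (6.2), $|Q(\zeta)|\le e^{2m|\zeta|}$ on $\mathbb C$.

Put $F(x):=Q(x/a)^{2k}$ in the case of the line, and $F(x):=Q(\sqrt{x/a})^{2k}$ in the case of the half-line. In both cases $F$ is a polynomial of degree at most $n-4$ that is nonnegative on all of $\mathbb R$. It satisfies $F(x)\lesssim\min(1,(U|x|)^{-k})$ on $I$, and it is bounded on the disc $|z|\le2/U$.

Take $f=Fw$. The derivative bounds of Lemma 6.4 follow from Cauchy's estimates. Lemma 6.2 and (4.1) give
$$\int x^4f\mu_0\lesssim U^{-\beta-5}+a^4e^{-n},\qquad|D(x^jf)|\le a^4\varepsilon^{1/2}.$$
Lemma 6.4 and (6.3) complete the proof. ∎

### 6.4 Upper bounds in Theorem 4.5

All of $\mathcal G^-$ is dominated by the shape $((-\infty,0],1,s)$ with a common $K$. Theorem 4.2 thus gives the four rates, and only the constant remains. Define, for $\operatorname{Re}z>0$,
$$\phi_L(v):=\Big(L-\frac{T\sigma_{\max}^2v^2}2\Big)^+,\qquad\Phi_L(z):=\frac1\pi\int\frac{\phi_L(v)}{z-iv}\,dv.$$
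Then $\operatorname{Re}\Phi_L$ is the Poisson integral of $\phi_L$. Set
$$M:=\frac1\pi\int\phi_L=\frac{4\sqrt2\,L^{3/2}}{3\pi\sigma_{\max}\sqrt T},\qquad\varrho_*:=\frac{3s}4\log L,\qquad V_*:=\sqrt{M/\varrho_*}.\tag{6.7}$$
We have $V_*\asymp V$, and the assertion is $\mathcal R_\mu=(1+o(1))RV_*^{-s}$.

Run the procedure of Section 3 with $\mathcal G^-$ in place of $\mathcal G$, and let $\mathcal T=(\sigma^2,\gamma,\mu)$ be its output. We may assume (6.1). As $g$ vanishes on $(0,\infty)$, the function $D(e^{zx})/(1+z)^5$ is bounded and analytic for $\operatorname{Re}z\ge0$. By Lemma 6.1 and (2.3), its modulus at $iv$ is $\lesssim L^3e^{-\phi_L(v)}$. The logarithm of the modulus of a bounded analytic function is dominated by the Poisson integral of its boundary values. Therefore
$$|D(e^{zx})|\lesssim L^3|1+z|^5e^{-\operatorname{Re}\Phi_L(z)}.$$

Fix $\delta>0$ and put $t:=V_*/\sqrt{1+2\delta}$. For $|u|\le t$, $|y|\le\varrho_*$ and any fixed $\xi>0$,
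$$D(e^{iux-(x-y)^2/2})=\frac1{\sqrt{2\pi}}\int D(e^{(\xi+i(u+v))x})\,e^{(\xi+iv)^2/2-(\xi+iv)y}\,dv.$$
The range $|v|>L^{1/2}$ contributes negligibly. In the remaining range, since $L^{1/2}=o(t)$,
$$\operatorname{Re}\Phi_L(\xi+i(u+v))\ge\frac{M\xi}{\xi^2+(t+O(L^{1/2}))^2}\ge(1+\delta)\varrho_*\xi.$$
This range thus contributes $O(L^8e^{-\delta\varrho_*\xi})$. As $\xi$ is arbitrary, the whole expression is negligible.

Let $\chi(x):=(2\pi)^{-1/2}\int_{-\varrho_*}^{\varrho_*}e^{-(x-y)^2/2}dy$, and let $\Pi$ be the $L^2$-projection onto the frequencies $[-t,t]$. Integrating over $y$ and using the bounds on $d_j$ from Proposition 6.3, we obtain $|\mathcal F(\chi g)|\lesssim t^{-s-1}$ on $[-t,t]$. Hence $\|\Pi(\chi g)\|_2=o(t^{-s})$.

Next, $1-\chi(x)\lesssim e^{|x|-\varrho_*}$. By (2.3) and Proposition 6.3,
$$\|(1-\chi)g\|_2^2\lesssim\|g\|_\infty e^{-\varrho_*}\lesssim t^{-s}L^{-3s/4}=o(t^{-2s}).$$
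Now define the estimator $\hat\mu:=\Pi(\chi\mu)+(1-\chi)\mu$. It is always bounded in $L^2$, and
$$\hat\mu-\mu_0=\Pi(\chi g)+(1-\chi)g-(1-\Pi)(\chi\mu_0).$$
The derivative $(\chi\mu_0)^{(s)}$ equals $\chi\mu_0^{(s)}$ plus a remainder that is bounded in $H^1(\mathbb R)$. The last term in the display therefore has norm at most $t^{-s}(R+O(1/t))$. So $\limsup V_*^s\mathcal R_\mu\le R(1+2\delta)^{s/2}$, and we let $\delta\downarrow0$. ∎

### 6.5 Upper bounds in Theorem 4.6

In (a), a compactly supported $\mu_0$ is dominated by $(\mathbb R,\infty,0)$, which gives the rate for $\mu$. Here $a$ is constant and $n\asymp L/\log L$. Take
$$f:=(1-x^2/a^2)^{2m}w,\qquad m:=\lfloor n/4\rfloor-1.$$
Since the support of $\mu_0$ avoids zero, $f\le e^{-cn}$ on it for some $c>0$. By Lemma 6.2, Lemma 6.4 applies with $\ell^{s+5}=e^{-cn}$.

In (b), take $f=w$ and $\ell^{s+5}=\eta$. Lemma 6.1 with $n=4$ verifies the hypothesis of Lemma 6.4, which gives the bounds for the parameters. Moreover $\int\mu=-d_0\lesssim\ell^{s+1}$. By (6.6), $\|\mu\|_\infty\lesssim\ell^s$, and hence $\|\mu\|_2\lesssim\ell^{s+1/2}$. ∎

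## 7 Proof of the lower bounds

Constants may now depend on $\mathcal T_0$. By (2.2), (2.3) and Plancherel's identity, two triplets with volatilities at least $\underline\sigma$ satisfy
$$\|\mathcal O_{\mathcal T}-\mathcal O_{\mathcal T_0}\|_2^2\le\frac{T^2}{2\pi}\int\frac{|\psi(v)-\psi_0(v)|^2}{v^2(1+v^2)}\,e^{-T\underline\sigma^2v^2}dv.\tag{7.1}$$

### 7.1 Construction of alternatives

The first three moments of a perturbation can be absorbed by the three parameters. It is enough to cancel the higher ones.

**Lemma 7.1.** *For an interior $\mathcal T_0$ there are $\delta_0,C_1>0$ with the following property. Let $n\ge3$, let $g\ge-\mu_0$ be supported in $[-\bar a,\bar a]$, and put $m_j:=\int x^jg$. Assume $m_j=0$ for $3\le j<n$ and*
$$\int e^{|x|}|g|+\max_{j\le s}\|g^{(j)}\|_2+\|g^{(s)}\|_\infty\le\delta_0.\tag{7.2}$$
*Define $\mathcal T$ by $\mu=\mu_0+g$, $\sigma^2=\sigma_0^2-m_2$ and (2.1). Then $\mathcal T\in\mathcal G$, $d_0=-m_0$, $d_2=-m_2/2$ and*
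$$|d_1+m_1|+\|\mathcal O_{\mathcal T}-\mathcal O_{\mathcal T_0}\|_2\lesssim\Big(\frac{C_1\bar a}{\sqrt n}\Big)^n\int e^{|x|}|g|.$$

*Proof.* Every quantity in Definition 2.1 changes by $O(\delta_0)$. For small $\delta_0$ we thus have $\mathcal T\in\mathcal G$ and $\sigma^2\ge\sigma_0^2/2$. The identity $D(1)=0$ gives $d_0=-m_0$. Writing $f_{<n}$ for the Taylor polynomial of $f$ at zero of degree $n-1$, we get
$$D(f)=(d_1+m_1)f'(0)+\int(f-f_{<n})g.$$
Put $B:=(\bar a^n/n!)\int e^{|x|}|g|$. From $D(e^{-x})=0$ we obtain $|d_1+m_1|\le B$. Then $|\psi(v)-\psi_0(v)|\le B(|v|+|v|^n)$. Insert this in (7.1), and use $n!\ge(n/e)^n$ together with $\sup_v|v|^ne^{-T\sigma_0^2v^2/4}=(2n/(eT\sigma_0^2))^{n/2}$. ∎

For $n\ge3$ and $a>0$ define
$$\begin{aligned}\omega(x)&:=e^{-8nx^2/a^2},&\Omega&:=4n/a&&\text{if }\mathbb X=\mathbb R,\\\omega(x)&:=e^{-8nx/a},&\Omega&:=8n^2/a&&\text{if }\mathbb X=[0,\infty).\end{aligned}$$
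Let $\mathcal P$ be the space of real polynomials of degree below $n$, with norm $\|P\|_\omega^2:=\int_{\mathbb X}P^2\omega$. The next lemma is proved in the Appendix.

**Lemma 7.2.** *For $P\in\mathcal P$ and $j\ge0$,*
$$\|P'\|_\omega\le\Omega\|P\|_\omega,\qquad\|xP\|_\omega\le\tfrac a2\|P\|_\omega,\qquad|P^{(j)}(0)|\le4\,\Omega^{j+1/2}\|P\|_\omega.$$
*On the half-line the last bound holds with an additional factor $1/j!$.*

**Lemma 7.3.** *Let $\Lambda$ be a real linear functional on $\mathcal P$ with $|\Lambda P|\le B\,\Omega^{-1/2}\|P\|_\omega$. For an absolute constant $c>0$ there is a smooth function $g_1$, supported in $\mathbb X\cap\{c/\Omega\le|x|\le2a\}$, such that*
$$\int Pg_1=-\Lambda P\quad(P\in\mathcal P),\qquad|g_1^{(j)}(x)|\lesssim B\,\Omega^je^{-nx^2/a^2}\quad(j\le s).$$

*Proof.* Put $h:=c/\Omega$ and $J:=\mathbb X\cap\{2h\le|x|\le a\}$. By Lemma 7.2, the region $|x|>a$ carries at most a quarter of $\|P\|_\omega^2$. For small $c$ the same holds for $|x|<2h$, because $|P(x)|\le4\Omega^{1/2}e^{\Omega|x|}\|P\|_\omega$. Hence $\int_JP^2\omega\ge\|P\|_\omega^2/2$.

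Let $k$ be a smooth even probability density supported in $[-1,1]$, and let $k_h:=h^{-1}k(\cdot/h)$. The map $\mathcal SP:=k_h*P$ preserves $\mathcal P$. Taylor's expansion and Lemma 7.2 give
$$\|\mathcal SP-P\|_\omega\le(e^c-1)\|P\|_\omega\le\tfrac12\|P\|_\omega,$$
so $\|\mathcal S^{-1}\|\le2$. By the Riesz representation theorem there is $Q\in\mathcal P$ with
$$\int_JQ\,(\mathcal SP)\,\omega=-\Lambda P\quad(P\in\mathcal P),\qquad\int_JQ^2\omega\le8B^2/\Omega.$$
The function $g_1:=k_h*(Q\omega\mathbf 1_J)$ has the required support and moments. If $y\in J$ and $|x-y|\le h$, then $|x|\le2|y|$, and so $\omega(y)^{1/2}\le e^{-4ny^2/a^2}\le e^{-nx^2/a^2}$. The derivative bounds follow from the Cauchy–Schwarz inequality and $\|k_h^{(j)}\|_2\asymp\Omega^{j+1/2}$. ∎

Now let $\mu_0$ satisfy (4.2). This condition weakens as $K$ grows, so we may assume $K\ge eC_1$. Take
$$n:=\lceil C_0N\rceil,\qquad a:=n^\theta/(2K).$$
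Then $\Omega\asymp U$ and $n/a^2\ge1$. For a large constant $C_0$,
$$(2aC_1/\sqrt n)^n\le e^{-n}n^{-(1/2-\theta)n}\le\varepsilon^2.\tag{7.3}$$
On $|x|\le2a$ we have $(K|x|)^p\le1+nx^2/a^2$ if $p<\infty$, and $|x|\le1/K$ if $p=\infty$. Also $|x|^\beta\gtrsim U^{-\beta'}$ on the support of $g_1$. Consequently,
$$B\lesssim\delta U^{-\beta'}\quad\text{implies}\quad|g_1|\lesssim\delta\mu_0\ \text{ and }\ |g_1^{(j)}(x)|\lesssim\delta e^{-x^2}\quad(j\le s).\tag{7.4}$$
The constants here do not depend on $\delta$, which will be fixed sufficiently small.

### 7.2 Lower bound for $\sigma^2$, $\gamma$ and $\lambda$ in Theorem 4.4

Choose a smooth $k\ge0$ supported in $[-1,1]$ with $\int x^3k=0\ne\int xk$. Two narrow bumps at $1/4$ and $-1/2$, with a suitable mass ratio close to $8:1$, will do. Put
$$g_0(x):=\delta\ell^sk(x/\ell),\qquad\Lambda P:=\int(P-P_{<3})g_0.\tag{7.5}$$
The cubic term of $P$ does not contribute, and $\ell\Omega\lesssim1$. Lemma 7.2 therefore gives
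$$|\Lambda P|\lesssim\delta\ell^{s+1}\Omega^{1/2}\sum_{j\ge4}\frac{(\ell\Omega)^j}{j!}\,\|P\|_\omega\lesssim\delta U^{-\beta'}\Omega^{-1/2}\|P\|_\omega.$$
Take $g_1$ from Lemma 7.3 and set $g:=g_0+g_1$. By (7.4) and $g_0\ge0$, Lemma 7.1 applies with $\bar a=2a$ when $\delta$ is small.

The moments of $g$ of order $j\le2$ are those of $g_0$, so $|m_j|\asymp\ell^{s+1+j}$. By (7.3), the price functions differ by $O(\varepsilon^2)$ in $L^2$, and $|d_j|\asymp\ell^{s+1+j}$. The three barriers follow from (6.3).

If $\beta=s$, then $\ell\Omega\asymp1$ and the term $j=3$ obeys the same bound. We may then drop the condition $\int x^3k=0$ and take $k$ supported in $\mathbb X$. In that case the alternative also has all its jumps in $\mathbb X$.

### 7.3 Lower bound for $\mu$ in Theorem 4.4

Put $\varrho:=K^{-1}(\frac12\log L)^{1/p}\le2a$. On $[\varrho/2,\varrho]$ we have $\mu_0\gtrsim L^{-1/2}\gtrsim V^{-s}$. Let $m:=\lceil2e\Omega\varrho\rceil$ on the line and $m:=\lceil2e\sqrt{\Omega\varrho}\rceil$ on the half-line. In both cases $m/\varrho\asymp V$.

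Define $G=0$ off $[-1,1]$ and
$$G(\cos\vartheta):=(\sin\vartheta)^{2s+1}\cos\big((m+2s+2)\vartheta\big),\qquad\vartheta\in[0,\pi].$$
Each differentiation of $G$ lowers the power of $\sin\vartheta$ by at most two. Thus $G\in C^s(\mathbb R)$ and $\|G^{(j)}\|_\infty\lesssim m^j$ for $j\le s$. Substituting $y=\cos\vartheta$ shows that $\|G\|_2\asymp1$ and that $G$ is orthogonal to all polynomials of degree below $m$. Set
$$g_0(x):=\delta\varrho^{-1/2}V^{-s}G(4x/\varrho-3),\qquad\Lambda P:=\int Pg_0.$$
Then $|g_0|\lesssim\delta\mu_0$ and $\|g_0\|_2\asymp\delta V^{-s}$. The left side of (7.2) is $O(\delta)$ for $g_0$. By Lemma 7.2 and $j!\ge(j/e)^j$,
$$|\Lambda P|\le\|g_0\|_1\sum_{j\ge m}\frac{|P^{(j)}(0)|\varrho^j}{j!}\lesssim\Omega^{1/2}2^{-m}\|P\|_\omega.$$
Since $m\gtrsim L^{1/2}$, Lemma 7.3 applies with a negligible $B$. The function $g=g_0+g_1$ has vanishing moments of all orders below $n$, and $\|g\|_2\asymp V^{-s}$. Lemma 7.1, (7.3) and (7.4) complete the proof of Theorem 4.4. ∎

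### 7.4 Lower bounds in Theorem 4.5

For the parameters, take $\sigma_0=\sigma_{\max}/2$ and $\mu_0(x)=c|x|^se^{-2|x|}\mathbf 1_{\{x<0\}}$ with small $c$. This triplet is interior and fills the shape $((-\infty,0],1,s)$. By the last paragraph of Section 7.2, the alternatives can be chosen in $\mathcal G^-$. Now apply (2.4).

For the constant we pass a wave packet through a filter that suppresses the observable frequencies and preserves the negative half-line.

*Step 1: the filter.* Recall (6.7). Fix $\delta\in(0,1/4)$, and put $\alpha:=1+\delta$ and $t:=V_*/\sqrt{1-2\delta}$. With $L':=L+L^{3/4}$ and $\Phi:=\Phi_{L'}$, define
$$\mathcal B(z):=e^{-\Phi(z+\alpha)},\qquad\operatorname{Re}z>-\alpha.$$
Then $|\mathcal B|\le1$. The function $\phi_{L'}$ is bounded by $L'$ and has Lipschitz constant $O(L^{1/2})$. Its Poisson integral at distance $\alpha$ from the boundary therefore differs from it by $O(L^{1/2}\log L)$. Hence
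$$\sup_v|\mathcal B(iv)|\,e^{-T\sigma_{\max}^2v^2/2}=o(\varepsilon).\tag{7.6}$$

The support of $\phi_{L'}$ has length $o(t)$. At the points $\alpha+i(t+v)$ with $|v|\le t^{1/2}$, the definition of $\Phi$ thus gives
$$\operatorname{Re}\Phi=(\alpha+o(1))\frac M{t^2},\qquad\operatorname{Re}\Phi'=(1+o(1))\frac M{t^2},\qquad|\operatorname{Im}\Phi'|+|\Phi''|\lesssim\frac{\log L}t.$$
Since $M/t^2=(1-2\delta)\varrho_*$, the first relation yields
$$|\mathcal B(it)|^{-1}\le e^{(1-\delta)\varrho_*}=o(t^s).\tag{7.7}$$
By the second, $x_\varepsilon:=\operatorname{Re}\Phi'(\alpha+it)\to\infty$. By the third,
$$e^{ivx_\varepsilon}\,\mathcal B(i(t+v))/\mathcal B(it)\to1\qquad\text{for each fixed }v.\tag{7.8}$$
The expression in (7.8) is bounded for $|v|\le t^{1/2}$. For the other $v$ its modulus is at most $t^s\le|v|^{2s}$, by (7.7).

*Step 2: the wave packet.* Choose a real $k\in C_c^\infty((-\infty,0))$ with $\|k\|_2=1$ and $\|k\|_\infty\le1/2$. Define $G$ by
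$$\int e^{zx}G(x)\,dx=\frac{z(z+1)}{(it)^2}\,\frac{\mathcal B(z)}{\mathcal B(it)}\int e^{(z-it)x}k(x)\,dx.$$
The right side is analytic on $\operatorname{Re}z>-\alpha$ and decays there faster than any power of $|z|$. So Laplace inversion gives a smooth function $G$. Moving the line of inversion to $+\infty$ shows $G=0$ on $(0,\infty)$. Moving it towards $-\alpha$ and using (7.7) shows $|G(x)|\le o(t^s)e^{-\alpha|x|}$. The factor $z(z+1)$ gives $\int G=\int e^{-x}G=0$.

By (7.8) and dominated convergence, for $j\le s$,
$$t^{-j}e^{ivx_\varepsilon}\mathcal F(G^{(j)})(t+v)\to(-i)^j\mathcal Fk(v)\quad\text{in }L^1(dv)\cap L^2(dv).$$
It follows that
$$t^{-j}G^{(j)}(x)=(-i)^je^{-itx}k(x+x_\varepsilon)+o(1)\quad\text{in }L^2\cap L^\infty.$$
Put $g:=\sqrt2(1-\delta)R\,t^{-s}\operatorname{Re}G$. With the Riemann–Lebesgue lemma we obtain
$$\|g^{(j)}\|_2=((1-\delta)R+o(1))\,t^{j-s}\quad(j\le s),\qquad\|g^{(s)}\|_\infty\le(1-\delta)R.$$
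As $x_\varepsilon\to\infty$, we have $g^{(s)}\to0$ uniformly on $[-1,0]$. Taylor's formula at zero and the exponential bound on $G$ then give $|g(x)|\le o(1)|x|^se^{-\alpha|x|}$ for all $x$.

*Step 3: the two triplets.* Let $\mathcal T_\pm$ have volatility $\sigma_{\max}$ and jump densities
$$\mu_\pm(x):=c|x|^se^{-\alpha|x|}\mathbf 1_{\{x<0\}}\pm g(x).$$
These are nonnegative for small $\varepsilon$. If $c=c(\delta)$ is small, both triplets lie in $\mathcal G^-$, by the bounds on $g$ and the assumption on $R$.

They share $\lambda$ and $\gamma$, so $\psi_+-\psi_-=2\mathcal Fg$. By (7.7),
$$|\mathcal Fg(v)|\lesssim|v(v-i)|\,|\mathcal B(iv)|\,\big(|\mathcal Fk(v-t)|+|\mathcal Fk(v+t)|\big).$$
Thus (7.1) and (7.6) give $\|\mathcal O_{\mathcal T_+}-\mathcal O_{\mathcal T_-}\|_2=o(\varepsilon)$. By (2.4),
$$\mathcal R_\mu\ge(1-o(1))\|g\|_2=\big((1-\delta)(1-2\delta)^{s/2}-o(1)\big)RV_*^{-s}.$$
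Let $\delta\downarrow0$. ∎

### 7.5 Lower bounds in Theorem 4.6

(a) As $\mu_0$ is continuous and not identically zero, $\mu_0\ge1/K$ on some interval $[x_0-1/K,x_0+1/K]$, where we may take $K\ge eC_1$. We use the constructions for the shape $(\mathbb R,\infty,0)$, with Lemmas 7.2 and 7.3 centred at $x_0$. Thus $n=\lceil C_0L/\log L\rceil$ and $\Omega\asymp n$. All supports lie in a fixed interval $[-\bar a,\bar a]$, and $(C_1\bar a/\sqrt n)^n\le\varepsilon^2$ for large $C_0$.

For $\mu$, translate the perturbation of Section 7.3 by $x_0$. Its moments of order below $n$ still vanish, so Lemma 7.1 gives the barrier.

For the parameters, keep the bump (7.5) at the origin and take $\ell:=e^{-C_3n}$. By Lemma 7.2,
$$|P'''(x)|\le4\Omega^{7/2}e^{\Omega|x-x_0|}\|P\|_\omega.$$
For large $C_3$ this gives $|\Lambda P|\le\delta\Omega^{-s-1/2}\|P\|_\omega$. The correction $g_1$ is then supported where $\mu_0\ge1/K$, and it is $O(\delta)$ together with its first $s$ derivatives. As in Section 7.2, Lemma 7.1 yields $|d_j|\asymp\ell^{s+1+j}$, because $\varepsilon^2=o(\ell^{s+3})$. The barriers follow from (6.3).

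(b) Take $g=g_0$ from (7.5) with $\ell:=\varepsilon^{1/(s+5)}$, and apply Lemma 7.1 with $n=4$ and $\bar a=\ell$. The price functions differ by $O(\delta\ell^{s+5})$ in $L^2$, which is at most $\varepsilon/4$ for small $\delta$. On the other hand, $|d_j|\asymp\ell^{s+1+j}$ and $\|g\|_2\asymp\ell^{s+1/2}$. ∎

## 8 Appendix: proof of Lemma 7.2

We use the standard identities for Hermite and Laguerre polynomials, see Szegő (1975, Chapter V). Let $(p_k)$ be the orthonormal polynomials for $\omega$.

On the line, put $\kappa:=16n/a^2$. Then
$$p_k'=\sqrt{\kappa k}\,p_{k-1},\qquad\sqrt\kappa\,xp_k=\sqrt{k+1}\,p_{k+1}+\sqrt k\,p_{k-1}.$$
On $\mathcal P$, differentiation therefore has norm at most $\sqrt{\kappa n}=\Omega$, and multiplication by $x$ has norm at most $2\sqrt{n/\kappa}=a/2$. Since $\omega\ge1/2$ on $[0,1/\Omega]$,
$$P(0)^2\le2\Omega\int_0^{1/\Omega}P^2+\frac2\Omega\int_0^{1/\Omega}(P')^2\le8\Omega\|P\|_\omega^2.$$
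Applying this to $P^{(j)}$ gives the third bound.

On the half-line, put $\kappa:=8n/a$. Then
$$p_k'=-\kappa\sum_{l<k}p_l,\qquad\kappa xp_k=-(k+1)p_{k+1}+(2k+1)p_k-kp_{k-1},\qquad|p_k^{(j)}(0)|=\kappa^{j+1/2}\binom kj.$$
Differentiation has Hilbert–Schmidt norm at most $\kappa n=\Omega$, and multiplication by $x$ has norm at most $4n/\kappa=a/2$. Finally, the Cauchy–Schwarz inequality gives
$$|P^{(j)}(0)|\le\sqrt n\,\kappa^{j+1/2}\frac{n^j}{j!}\|P\|_\omega=\frac{\Omega^{j+1/2}}{j!}\|P\|_\omega.\qquad∎$$
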